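# Lower Bounds for Optimal Price Regulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A government imposes price ceilings, enforced by law or by a tax, on $r$ of the $m$ item types that a producer sells to $n$ customers. Grigoriev, van Loon and Uetz modeled this as a three-level program and approached it, for constant $m$, by subdividing the space of regulative parameters. We show how little can be improved once at least one item is unregulated. With zero production costs, not intervening at all secures a $1/n$ fraction of the optimal social welfare. We prove that approximating the optimum within a factor $n-n^{\varepsilon}$ is $\Sigma_2^p$-hard for every fixed $0<\varepsilon<1$, both for $r=1$ and for $r=m-1$. For fixed $m\ge7$ and $1\le r<m$, we show unconditionally that $n^{\Theta(rm)}$ connected pieces are necessary and sufficient, in the worst case, to subdivide the parameter space so that one set of customers is optimal for the producer throughout each piece. For $m\ge36$ and $1\le r<m$, approximation within a factor $n/2$ is at least as hard as detecting a clique of size $\lfloor rm/100\rfloor$. In contrast, if all items are regulated, there is an approximation scheme with exponent $O(m)$.

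**Keywords:** Price regulation, three-level programs, social welfare, polynomial hierarchy, lower bounds.

## 1 Introduction

A price regulation rarely covers everything that a company sells. The European roaming ceilings of 2007 applied to calls made and received abroad, and left the prices of domestic calls to the operators. An operator may answer a ceiling on one price by raising another. This reaction is known as the *waterbed effect*, and it has been observed in mobile telephony [5]. A government that sets ceilings must therefore anticipate the producer's entire tariff.

Grigoriev, van Loon and Uetz [9] formulated the government's task as a three-level program. Their algorithm subdivides the space of regulative parameters and solves linear programs on each piece. For $n$ customers, $m$ item types and $r$ regulations, it generates $(n+m)^{O(rm)}$ pieces, whereas the producer's own problem has only $(n+m)^{O(m)}$ candidate solutions [8]. We ask whether regulating a producer is really that much harder than setting his prices. We show that one unregulated item is enough to create this gap.

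### 1.1 Model

Let $K=\{1,\dots,m\}$ be the items and $J=\{1,\dots,n\}$ the customers. Customer $j$ has a nonzero demand vector $(d_{j1},\dots,d_{jm})\ge0$ and a valuation $b_j>0$. All data are rational, and $N$ is their encoding length. At prices $p\in\mathbb R^m_+$ her contract costs $p(j)=\sum_k d_{jk}p_k$, and she is a *winner* if $p(j)\le b_j$. We write $W(p)$ for the set of winners and $D_k(p)$ for their total demand for item $k$. Production costs and entrance fees are zero throughout.

An instance also specifies a set $R\subseteq K$ of $r\ge1$ regulated items. A *policy* consists of a ceiling $\alpha_k\ge0$ and a tax level $\tau_k\in[0,\infty]$ for each $k\in R$. The producer's profit after tax is

$$\Pi(p)=\sum_{k\in K}\nu_k(p_k)D_k(p),\qquad \nu_k(t)=t-\tau_k(t-\alpha_k)^+, \tag{1}$$

with $\nu_k(t)=t$ for $k\notin R$. The value $\tau_k=\infty$ denotes a *hard ceiling*: prices above $\alpha_k$ are forbidden, and no tax is paid. A *response* is a permitted price vector that maximizes $\Pi$. The social welfare is

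$$f^{\mathrm G}(p)=\sum_{j\in W(p)}\bigl(\ln(1+b_j-p(j))+p(j)\bigr). \tag{2}$$

The welfare of a policy is the supremum of $f^{\mathrm G}$ over its responses, and OPT is the supremum over all policies. This is the three-level program of [9], with ceilings as regulative constraints and with the objective functions from Section 3 of that paper.

We need three elementary facts. First, the term of customer $j$ in (2) is nondecreasing and 1-Lipschitz in $p(j)\in[0,b_j]$. Hence

$$\sum_{j\in W(p)}\ln(1+b_j)\ \le\ f^{\mathrm G}(p)\ \le\sum_{j\in W(p)}b_j. \tag{3}$$

Second, call $p$ *admissible* if $p_k\le\alpha_k$ whenever $\tau_k>1$. Lowering all offending prices to their ceilings makes every $\nu_k(p_k)$ nonnegative, decreases none of them, and loses no winner. So it does not decrease $\Pi$. On admissible prices, $\nu_k$ is nondecreasing and 1-Lipschitz, $0\le\nu_k(t)\le t$, and $\nu_k(t)/t$ is nonincreasing. Choose $U$ with $Ud_{jk}>b_j$ whenever $d_{jk}>0$. An item priced at $U$ or more is not sold. Since $\Pi$ is upper semicontinuous on the admissible part of $[0,U]^m$, responses exist.

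Third, consider the *laissez-faire* policy, in which every ceiling equals $U$. The producer can collect the largest valuation $b_{\max}$ in full, and welfare is at least profit. By (3), laissez-faire therefore achieves at least $b_{\max}\ge\mathrm{OPT}/n$.

The hardness noted in [9] is inherited from the producer's problem, which is hard to approximate within a semi-logarithmic factor [4]. Algorithms for related three-level models have been given for a sugar tax [6] and for toll caps [12]. Hardness at the second level of the polynomial hierarchy is known for general three-level linear programs [13] and for Stackelberg pricing with a follower who solves an NP-hard problem [10]. Bilevel linear programming is NP-complete with a single upper-level variable [16], and its optimistic version is W[P]-complete in the number of lower-level variables [2]. Those reductions are free to design the lower-level constraints or the leader's objective. Here the government can only cap or tax prices, and its objective is fixed and contains the producer's revenue.

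### 1.2 Our results

In Section 2 we encode a system of constraints in a market with an unregulated item (Theorem 1). In Section 3 we derive three lower bounds from this encoding.

- The factor $n$ of laissez-faire is essentially optimal. Achieving $n-n^{\varepsilon}$ is $\Sigma_2^p$-hard, for $r=1$ as well as for $r=m-1$ (Theorem 2). Unless the polynomial hierarchy collapses, even an exact solver for the producer's problem does not help.
- For fixed $m\ge7$ and $1\le r<m$, there can be $\Omega(n^{rm/100})$ good ceiling vectors that are separated from each other by very bad ones (Theorem 3). This bounds the size of subdivisions from below, without any complexity assumption.
- For $m\ge36$ and $1\le r<m$, the problem encodes cliques of size $\lfloor rm/100\rfloor$ (Theorem 4). For $r=m-1$, this size is quadratic in the number of prices.

All three hold with hard ceilings only. Theorems 2 and 4 also hold with one common tax level or with separate tax levels. None of the constructions depends on how the producer breaks ties.

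In Section 4 we show that exponent $O(rm)$ suffices, both for the subdivision and for an approximation scheme (Theorem 5). We also show that the unregulated item is essential. For $r=m$, exponent $O(m)$ suffices for an approximation scheme, and so does polynomial time with an NP oracle (Theorem 6).

## 2 Encoding Constraints in a Market

In the market constructed below, welfare is high only if the producer sells the unregulated item cheaply. The ceilings describe a point $\xi$. The producer prefers a high price if he can extend $\xi$, using his other prices, to a solution of a given system of constraints. So the government must find a point that has no such extension.

### 2.1 Interval Systems

**Definition 1.** *An* interval system *has variables $\xi\in[0,1]^\rho$ and $\eta\in\mathbb R^s$, where $\rho,s\ge1$. Each constraint requires a rational affine function of $(\xi,\eta)$ to lie in a union of one or more listed, pairwise disjoint, compact intervals with rational endpoints. Points count as intervals. The constraints must imply $\eta\in[0,1]^s$. A point $\xi$ is* blocked *if some $\eta$ satisfies all constraints, and* safe *otherwise.*

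Write each interval as two inequalities. At least one of the two always holds, and both hold for at most one interval of each constraint. Let $T$ be the number of intervals plus the number of constraints. We obtain $q\ge T$ inequalities

$$a_h\cdot\xi+e_h\cdot\eta\le f_h,\qquad h=1,\dots,q, \tag{4}$$

of which at least $T$ hold if and only if all constraints are satisfied. Counting satisfied inequalities in this way is familiar from the maximum feasible subsystem problem; see [7] for its hardness in terms of the dimension. We scale (4) so that all data are integers of absolute value at most $M$, where $M\ge1$.

We need safe points to remain safe under small errors. Fix a positive integer $G$, call the points of $G^{-1}\mathbb Z^\rho$ *grid points*, and put

$$\gamma=\frac1{G\,(s+2)!\,M^s}.$$

Let $\xi$ be a safe grid point. Any $T$ of the inequalities (4) form an infeasible system in $\eta$. By Farkas' lemma, they have multipliers $\lambda\ge0$ with $\sum_h\lambda_he_h=0$ and $\sum_h\lambda_h(f_h-a_h\cdot\xi)<0$. We may take $\lambda$ on an extreme ray of the cone $\{\lambda\ge0:\sum_h\lambda_he_h=0\}$. It then has at most $s+1$ nonzero entries, which by Cramer's rule can be taken to be integers of value at most $s!M^s$. The negative sum is now at most $-1/G$. Adding $\gamma$ to every $f_h$ raises it by less than $1/G$, so the system stays infeasible. This gives the following lemma.

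**Lemma 1.** *If $\xi$ is a safe grid point, then no $\eta\in\mathbb R^s$ satisfies $T$ of the inequalities $a_h\cdot\xi+e_h\cdot\eta\le f_h+\gamma$.*

### 2.2 The Market

We use the same symbol for an item and its price. The items are $z$, pairs $x_i,\bar x_i$ for $i\le\rho$, and pairs $y_l,\bar y_l$ for $l\le s$. Items that nobody demands may be added, and we ignore their prices. The set $R$ is any set that contains $x_1,\dots,x_\rho$ and does not contain $z$.

The *intended prices* for $(\xi,\eta)$ are

$$x_i=\xi_i,\qquad \bar x_i=1-\xi_i,\qquad y_l=2+\eta_l,\qquad \bar y_l=3-\eta_l.$$

With $a^-=(-a)^+$, define

$$F_h(p)=\sum_i(a_{hi}^+x_i+a_{hi}^-\bar x_i)+\sum_l(e_{hl}^+y_l+e_{hl}^-\bar y_l),\qquad \beta_h=f_h+\sum_ia_{hi}^-+\sum_l(2e_{hl}^++3e_{hl}^-).$$

The coefficients of $F_h$ are nonnegative. At the intended prices we have $F_h-\beta_h=a_h\cdot\xi+e_h\cdot\eta-f_h$. Let $\Lambda\ge4$ be the least integer such that, for all $h$, $|\beta_h|\le\Lambda$ and the coefficients of $F_h$ sum to at most $\Lambda/4$. Put

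$$\sigma=\frac{\Lambda q}{\gamma},\qquad \kappa=\frac1{8(24\sigma s+q\Lambda)}.$$

Note that $\sigma\ge4q$, $\kappa\le1/30$ and $\kappa\Lambda\le1/8$. The first $n_0=2\rho+3s+q$ customers are the following.

| Type | One for each | Contract price | Valuation |
|---|---|---|---|
| X | $i$ | $\sigma x_i$ | $\sigma$ |
| X | $i$ | $4\sigma(x_i+\bar x_i)$ | $4\sigma$ |
| Y | $l$ | $\sigma y_l$ | $4\sigma$ |
| Y | $l$ | $\sigma\bar y_l$ | $4\sigma$ |
| A | $l$ | $3\sigma\bigl(z+\kappa(y_l+\bar y_l)\bigr)$ | $3\sigma(1+5\kappa)$ |
| C | $h$ | $z+\kappa F_h(p)$ | $1+\kappa\beta_h$ |

At $z=1$, the C-customers pay about one unit for each satisfied inequality. An A-customer compensates the producer for lowering $y_l+\bar y_l$ from $8$ to $5$. Both types pay almost entirely for $z$, which the government cannot tax.

Let $S$ be the total valuation of these customers. Given $n\ge n_0+4$, put

$$L=n-n_0,\qquad B=\frac{\sigma(s+1)}\kappa+nS,\qquad \delta=\frac1{8n(3\sigma s+q)},\qquad z_*=\delta^{L-1}.$$

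The remaining $L$ customers, of type Z, demand only $z$. They form a slightly tilted version of the usual equal-revenue example (compare [11]). The $j$-th of them has demand $d_j$ and valuation $d_j\delta^{j-1}$, where

$$(d_1+\dots+d_j)\,\delta^{j-1}=\begin{cases}B&\text{if }j<L,\\ B+T-\tfrac12&\text{if }j=L.\end{cases}$$

Their total payment $P_Z(z)$ attains its maximum $B+T-\frac12$ at $z_*$. It is at most $B$ for $z>z_*$, and it equals $Bz$ for $\delta<z\le1$.

### 2.3 Responses of the Producer

Fix any policy. Call a price vector *normal* if it is admissible and satisfies

$$z\le1,\qquad x_i+\bar x_i\le1\ \text{ for all }i,\qquad y_l,\bar y_l\le4\ \text{ for all }l.$$

We first show that it suffices to consider normal responses. Take a response and make it admissible as in Section 1.1. Then cut $z$ off at $1$, and cut each $y_l$ and $\bar y_l$ off at $4$. Replace each pair with $x_i+\bar x_i>1$ by $\bigl(\frac12\min\{x_i,1\},\frac12\min\{\bar x_i,1\}\bigr)$. The result is normal, and no price has increased.

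We claim that no item's revenue before tax, $p_kD_k(p)$, has decreased. This is clear if its price is unchanged. There are three other cases.

- Suppose $x_i+\bar x_i>1$. The customer who demands this pair was not a winner. Each C-customer has demand at most $1$ for $x_i$ and valuation at most $2$. So the revenue of $x_i$ was at most $(\sigma+2q)\min\{x_i,1\}$. Now the pair customer alone pays $2\sigma\min\{x_i,1\}$ for it, where $x_i$ denotes the old price. The same argument applies to $\bar x_i$.
- Suppose $y_l>4$. Its revenue was at most $3\sigma(1+5\kappa)+2q\le4\sigma$. Now its Y-customer pays $4\sigma$. The same argument applies to $\bar y_l$.
- Suppose $z>1$. Its revenue was at most $S$, and now it is at least $B$.

The share $\nu_k(t)/t$ that the producer keeps does not decrease when a price is lowered. Hence $\Pi$ has not decreased either.

**Lemma 2.** *If some response has price $z$ for the item $z$, then some normal response has price $\min\{z,1\}$ for it.*

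At a normal vector all X- and Y-customers win. Let $P_X$ and $P_Y$ be their payments after tax. Let $\chi_l\in\{0,1\}$ indicate whether the $l$-th A-customer wins, and let $c$ be the number of winning C-customers. Types A and C together pay at most $\kappa(24\sigma s+q\Lambda)=\frac18$ for items other than $z$. Therefore

$$\Pi(p)=P_X+P_Y+P_Z(z)+z\Bigl(3\sigma\sum_l\chi_l+c\Bigr)+\theta,\qquad 0\le\theta\le\tfrac18. \tag{5}$$

By the choice of $\delta$, it follows that

$$\Pi(p)\le P_X+P_Y+P_Z(z)+\tfrac14\qquad\text{if }z\le\delta. \tag{6}$$

**Blocked points.** Let $\xi(\alpha)$ be the point with coordinates $\min\{\alpha_{x_i},1\}$. We consider two situations:

(i) every point of $[0,1]^\rho$ is blocked, and the policy is arbitrary;

(ii) all ceilings are hard, and $\xi(\alpha)$ is blocked.

Suppose that some response $p$ has $z\le\delta$. By Lemma 2 we may assume that $p$ is normal. Let $\xi=(x_1,\dots,x_\rho)$ in situation (i), and $\xi=\xi(\alpha)$ in situation (ii). Choose $\eta\in[0,1]^s$ such that $(\xi,\eta)$ satisfies the interval system. Define a normal vector $p'$ by

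$$z'=1,\quad x_i'=\xi_i,\quad \bar x_i'=\min\{\bar x_i,1-\xi_i\},\quad y_l'=\min\{y_l,2+\eta_l\},\quad \bar y_l'=\min\{\bar y_l,3-\eta_l\}.$$

In situation (i), the prices $x_i,\bar x_i$ are unchanged. In situation (ii), there is no tax, and neither $x_i$ nor $x_i+\bar x_i$ decreases. So $P_X$ does not decrease. The prices $y_l$ and $\bar y_l$ together drop by at most $(2-\eta_l)+(1+\eta_l)=3$. Since each $\nu_k$ is 1-Lipschitz, $P_Y$ drops by at most $3\sigma s$.

Apart from $z'=1$, the prices $p'$ are at most the intended prices for $(\xi,\eta)$. So all A-customers and at least $T$ of the C-customers win. With $P_X$ and $P_Y$ evaluated at $p$, (5) and (6) give

$$\Pi(p')\ge P_X+P_Y+B+T>P_X+P_Y+B+T-\tfrac14\ge\Pi(p).$$

This contradiction proves the next lemma.

**Lemma 3.** *In situations (i) and (ii), every response has $z>\delta$.*

**Safe points.** Let $\xi$ be a safe grid point. Set $\alpha_{x_i}=\xi_i$, set all other ceilings to $4$, and take any tax levels in $(1,\infty]$. We call this a *policy for $\xi$*. Under such a policy, normal vectors incur no tax and satisfy $x_i\le\xi_i$. With $V=\sigma\sum_i\xi_i+4\sigma\rho+8\sigma s$, they also satisfy

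$$V-P_X-P_Y=\sigma\sum_i(\xi_i-x_i)+4\sigma\sum_i(1-x_i-\bar x_i)+\sigma\sum_l(8-y_l-\bar y_l), \tag{7}$$

where every term is nonnegative. The prices $x_i=\xi_i$, $\bar x_i=1-\xi_i$, $y_l=\bar y_l=4$, $z=z_*$ earn at least $V+B+T-\frac12$.

Suppose that some response $p$ has $z>z_*$. Again we may assume that it is normal. If $z\le\delta$, then (6) gives $\Pi(p)\le V+B+\frac14$, which is too small. So $\delta<z\le1$ and $P_Z(z)=Bz$. Write $1-z=\kappa u$. From $\Pi(p)\ge V+B+T-\frac12$, (5) and (7) we obtain

$$B\kappa u+\sigma\sum_i(\xi_i-x_i)+4\sigma\sum_i(1-x_i-\bar x_i)+\sigma\sum_l(8-y_l-\bar y_l-3\chi_l)\le c-T+\tfrac58. \tag{8}$$

If $\chi_l=1$, then $y_l+\bar y_l\le5+u$. Hence, for either value of $\chi_l$,

$$8-y_l-\bar y_l-3\chi_l\ge(5-y_l-\bar y_l)^+-u.$$

As $B\kappa\ge\sigma(s+1)$, the left side of (8) is at least $\sigma\Delta$, where

$$\Delta=u+\sum_i(\xi_i-x_i)+\sum_i(1-x_i-\bar x_i)+\sum_l(5-y_l-\bar y_l)^+\ge0.$$

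Since $c$ is an integer and $c\le q$, we conclude that $c\ge T$ and $\Delta\le q/\sigma$.

Now put $\eta_l=y_l-2$. Each intended price for $(\xi,\eta)$ exceeds the corresponding price in $p$ by at most $\Delta$, because

$$\xi_i\le x_i+\Delta,\qquad 1-\xi_i\le1-x_i\le\bar x_i+\Delta,\qquad 3-\eta_l=5-y_l\le\bar y_l+\Delta.$$

A winning C-customer $h$ has $F_h(p)\le\beta_h+u$. For her inequality we therefore get

$$a_h\cdot\xi+e_h\cdot\eta-f_h\le u+\tfrac14\Lambda\Delta\le\Lambda\Delta\le\gamma.$$

At least $T$ indices $h$ have this property, which contradicts Lemma 1.

**Lemma 4.** *Under a policy for a safe grid point, every response has $z\le z_*$.*

### 2.4 Social Welfare

Every Z-customer has valuation at least $(1-\delta)B$. The last one has valuation at most $B+T\le2B$, and the others at most $B$. Since $S\le B/n$, all valuations together sum to at most $(L+2)B\le nB$.

Finally, multiply all demands and valuations by $1/(2nB)$. This changes neither winners nor responses. Every valuation is now at most $1/n$, so $\ln(1+b_j)\ge(1-1/n)b_j$. Put

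$$w=\frac1{2n}\Bigl(1+\frac1n\Bigr).$$

By (3), $\mathrm{OPT}\le nw$. If $z>\delta$, then no Z-customer except the first can win, and the welfare is at most $(B+S)/(2nB)\le w$. If $z\le z_*$, then all Z-customers win, and the welfare is at least

$$\frac L{2n}\Bigl(1-\frac1n\Bigr)^2\ge L\Bigl(1-\frac1n\Bigr)^3w\ge(L-3)w.$$

All numbers in the construction have polynomial encoding length. With Lemmas 3 and 4 we arrive at the following theorem.

**Theorem 1.** *Given an interval system, a positive integer $G$ and $n\ge n_0+4$, the market above has $n$ customers and $2\rho+2s+1$ items. It can be constructed in time polynomial in $n$, $\log G$ and the encoding length of the system. For every $R$ that contains $x_1,\dots,x_\rho$ and not $z$, we have $\mathrm{OPT}\le nw$, and the following hold.*

*(a) Under a policy for a safe grid point, every response has welfare at least $(n-n_0-3)w$.*

*(b) If every point is blocked, then $\mathrm{OPT}\le w$.*

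*(c) If $\xi(\alpha)$ is blocked, then the hard ceilings $\alpha$ have welfare at most $w$.*

We used the welfare function only through (3). So the theorem also holds if welfare is the total valuation of the winners.

## 3 Lower Bounds for Parameter and Tax Level Optimization

In this section we apply Theorem 1 to three interval systems. In each of them the ceilings carry information in their digits. Sugishita and Carvalho [16] use the digits of a single upper-level variable in the same way.

One constraint can restrict a variable to a listed set of nonnegative integers, and we tacitly rescale such variables to $[0,1]$. One further constraint can impose any listed nonempty relation on two or three such variables, by reading them as the digits of one number.

### 3.1 Approximation of the Social Welfare

Let $\varphi(a,a')$ be a 3-CNF formula with $a\in\{0,1\}^t$. It is $\Sigma_2^p$-complete to decide whether $\varphi(a,\cdot)$ is unsatisfiable for some $a$ [15]. Take $\rho=1$ and $\eta=(a,a')$. Require every coordinate of $\eta$ to lie in $\{0,1\}$, the number of true literals of every clause to lie in $[1,3]$, and

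$$\xi-\sum_{h=1}^ta_h2^{-h}\in[0,2^{-t}].$$

If $\varphi(a,\cdot)$ is satisfiable for every $a$, then every $\xi\in[0,1]$ is blocked. If it is unsatisfiable for some $a$, then $\sum_ha_h2^{-h}+2^{-t-1}$ is a safe grid point for $G=2^{t+1}$.

Fix $0<\varepsilon<1$ and choose $n$ of polynomial size with $n^\varepsilon\ge n_0+4$. By Theorem 1, yes-instances have $\mathrm{OPT}>(n-n^\varepsilon)w$ and no-instances have $\mathrm{OPT}\le w$. This holds for $R=\{x_1\}$ and for $R=K\setminus\{z\}$.

Finding a good policy is hard too. Suppose we are handed a rational policy of welfare at least $\mathrm{OPT}/(n-n^\varepsilon)$. In a yes-instance its welfare exceeds $w$, so it has a response with $z\le\delta$. In a no-instance it has none, by Lemma 3. To tell these cases apart, we compare the maximum of $\Pi$ over all normal vectors with its maximum over those with $z\le\delta$. Fixing the winners and the side of each ceiling shows that both maxima are attained at solutions of linear programs of polynomial size. So both can be computed by binary search with an NP oracle.

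**Theorem 2.** *Fix $0<\varepsilon<1$, and let $m$ be part of the input. Given an instance and a number $w$, it is $\Sigma_2^p$-hard to distinguish $\mathrm{OPT}>(n-n^\varepsilon)w$ from $\mathrm{OPT}\le w$. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial time algorithm with an NP oracle always finds a rational policy of welfare at least $\mathrm{OPT}/(n-n^\varepsilon)$. Both statements hold for $r=1$ and for $r=m-1$.*

### 3.2 Subdivision of the Parameter Space

The product $rm$ arises because the producer can use the same $\Theta(m)$ prices to read whichever ceiling he chooses. Each ceiling can therefore hold $\Theta(m)$ digits.

Let $Q\ge2$ and $t\ge1$ be integers. A *cell* is an interval $[aQ^{-t},(a+1)Q^{-t}]$ with $a\in\{0,\dots,Q^t-1\}$. Its *digits* are the $t$ digits of $a$ in base $Q$. Fix a map $\mathrm{row}:\{1,\dots,\omega\}\to\{1,\dots,\rho\}$. A *register* consists of integer variables $\pi\in\{1,\dots,\omega\}$ and $v_1,\dots,v_t\in\{0,\dots,Q-1\}$, with the constraints

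$$\xi_i-\sum_{h=1}^tv_hQ^{-h}+3\pi\ \in\ \bigcup_{\pi'=1}^{\omega}\bigl(3\pi'+I_{i\pi'}\bigr),\qquad i=1,\dots,\rho. \tag{9}$$

Here $I_{i\pi'}=[0,Q^{-t}]$ if $\mathrm{row}(\pi')=i$, and $I_{i\pi'}=[-1,1]$ otherwise. The left side of (9) always lies in $3\pi+[-1,1]$. Hence (9) says precisely that $\xi_{\mathrm{row}(\pi)}$ lies in the cell with digits $v_1,\dots,v_t$.

Fix $m\ge7$ and $1\le r<m$, and let

$$\rho=\min\Bigl\{r,\Bigl\lfloor\frac{m-3}4\Bigr\rfloor\Bigr\},\qquad t=\Bigl\lfloor\frac{m-3}2\Bigr\rfloor-\rho. \tag{10}$$

Since $\lfloor(m-3)/4\rfloor\ge m/10$, we have $\rho\ge r/10$ and $t\ge m/10$. Take $Q$ even, use one register with $\omega=\rho$ and $\mathrm{row}(\pi)=\pi$, and require $v_t$ to be odd. Then $\xi$ is blocked if and only if one of its coordinates lies in a cell with odd $a$. The market needs $2\rho+2t+3\le m$ items. We pad it to $m$ items and extend $\{x_1,\dots,x_\rho\}$ to a set $R$ of $r$ items other than $z$.

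Here $n_0=O(Q)$. For large $n$ we can thus choose $Q=\Omega(n)$ with $n\ge2n_0+7$, so that $n-n_0-3>n/2$. Let $G=2Q^t$. The $(Q^t/2)^\rho$ points whose coordinates are all midpoints of even cells are safe grid points. By Theorem 1(a), the hard ceilings for each of them have welfare greater than $nw/2\ge\mathrm{OPT}/2$.

Two of these ceiling vectors differ in some coordinate $\alpha_{x_i}$, and an odd cell lies between the two values. A connected set containing both vectors therefore contains some $\alpha$ with $\xi(\alpha)$ blocked. By Theorem 1(c), its welfare is at most $w<2\,\mathrm{OPT}/n$. Moreover, the last Z-customer wins in every response to the two given vectors and in no response to $\alpha$, by Lemmas 3 and 4.

Call a set of policies *uniform* if there is one set of customers that, for each of these policies, is the winner set of some response. We have shown the following.

**Theorem 3.** *Fix $m\ge7$ and $1\le r<m$, and define $\rho,t$ by (10), so that $\rho t\ge rm/100$. For every sufficiently large $n$ there is an instance with $\Omega(n^{\rho t})$ vectors of hard ceilings such that*

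*(a) each of them has welfare greater than $\mathrm{OPT}/2$, and*

*(b) every connected set of hard ceiling vectors containing two of them contains a vector of welfare less than $2\,\mathrm{OPT}/n$.*

*In this instance, every subdivision of the space of hard ceilings into connected uniform pieces has $\Omega(n^{\rho t})$ pieces.*

The exponent $\rho t$ is about $rm/2$ when $r$ is small compared to $m$, and about $m^2/16$ when $r\ge m/4$.

### 3.3 Running Time for Few Items

Chan [3] reduces Clique to a covering problem by excluding the points in which two coordinates name non-adjacent vertices. Registers let us do this with many vertices per coordinate.

Let $m\ge36$ and $1\le r<m$. Put $t=\lfloor m/8\rfloor\ge m/10$ and $\rho=\min\{r,t\}$, so that $\rho t\ge rm/100$. Consider a graph on the vertices $0,\dots,Q-1$ and a clique size $\omega$ with $2\le\omega\le rm/100$. A choice of one cell for each coordinate of $\xi$ is a $\rho\times t$ table of vertices. Select $\omega$ distinct positions $(\mathrm{row}(\pi),\mathrm{col}(\pi))$ of this table.

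Use two registers $(\pi_g,v_{g1},\dots,v_{gt})$ and two more variables $u_g\in\{0,\dots,Q-1\}$, for $g=1,2$. Impose the following relations:

- for all $g$ and $h$, if $\mathrm{col}(\pi_g)=h$, then $u_g=v_{gh}$;
- $\pi_1\ne\pi_2$;
- the vertices $u_1$ and $u_2$ are equal or non-adjacent.

Suppose the graph has no clique of size $\omega$. Given $\xi$, choose a cell containing each coordinate. In the resulting table, two selected positions hold equal or non-adjacent vertices, so $\xi$ is blocked. Conversely, suppose there is such a clique. Write it into the selected positions, fill the other positions with zeros, and let $\xi$ consist of the midpoints of the resulting cells. Each coordinate lies in only one cell, so $\xi$ is a safe grid point for $G=2Q^t$.

The system has $s=2t+4$, so the market needs $2\rho+4t+9\le m$ items. Each relation involves at most three variables, so the size of the system is bounded by a fixed polynomial in $Q$ and $m$. We pad the items and choose $R$ as before, and apply Theorem 1 with $n=2n_0+7$.

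**Theorem 4.** *Let $m\ge36$, $1\le r<m$ and $2\le\omega\le rm/100$. From a graph on $Q$ vertices one can construct, in time $(Qm)^{O(1)}$, a number $w$ and an instance with $m$ items, $r$ of them regulated, such that $\mathrm{OPT}>nw/2$ if the graph has a clique of size $\omega$, and $\mathrm{OPT}\le w$ otherwise.*

In particular, approximating OPT within a factor $n/2$ is W[1]-hard in the parameter $m$, even for $r=1$. For $r=m-1$, doing so in time $f(m)N^{o(m^2)}$ would solve Clique in time $f'(\omega)Q^{o(\omega)}$. Such a running time was traditionally excluded by the Exponential Time Hypothesis, of which refutations were announced in October 2026. We do not use that hypothesis. Molter [14] discusses other assumptions, among them the $k\times k$ Clique Hypothesis, which excludes this running time for computable $f'$.

## 4 Upper Bounds

We follow the subdivision idea of [9], with one change. That paper restricts prices to the vertices determined by the hyperplanes $p(j)=b_j$ and $p_k=0$, and this restriction can lose the optimum. Consider three customers with contract prices $p_1$, $p_2$, $p_1+p_2$ and valuations $3,3,2$. The best vertices are $(2,0)$ and $(0,2)$, with welfare $4+\ln8$. The hard ceilings $(1,1)$ induce the response $(1,1)$, with welfare $4+\ln9$. We therefore let the vertices move with the ceilings.

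### 4.1 Regulation of Some Items

Let $0<\varepsilon<1$ and $g=\lceil n/\varepsilon\rceil$. Let $\mathcal H$ consist of the hyperplanes $p_k=0$, $p_k=U$ and $p(j)=ib_j/g$, for all $k$, all $j$ and $i=1,\dots,g$. Let $\mathcal H(\alpha)$ contain in addition the hyperplanes $p_k=\alpha_k$, $k\in R$. It has at most $H=3m+ng$ members.

A *face* is a nonempty set of all points of $[0,U]^m$ with a given sign vector with respect to the hyperplanes. Restricting prices to this box loses nothing, by the choice of $U$. On a face of $\mathcal H$ the winners are fixed, and the price of winner $j$ varies by at most $b_j/g$. So the welfare varies by at most $\varepsilon b_{\max}\le\varepsilon\,\mathrm{OPT}$.

Fix which ceilings are hard, for which there are $2^r$ choices. A policy then has at most $2r$ real coordinates. Every set $I$ of $m$ hyperplanes of $\mathcal H(\alpha)$ with independent normals meets in a point $v_I(\alpha)$, which is affine in $\alpha$. For each of the $H^{O(m)}$ possible winner sets $W$ and each set $E$ of regulated items with finite tax levels, define

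$$\Pi_{W,E}(p)=\sum_{j\in W}\Bigl(p(j)-\sum_{k\in E}d_{jk}\tau_k(p_k-\alpha_k)\Bigr).$$

Consider the following $H^{O(m)}$ polynomials in the policy, each of degree at most two:

1. the coordinates of the policy;
2. the defining function of each hyperplane of $\mathcal H(\alpha)$, evaluated at each $v_I(\alpha)$;
3. all differences $\Pi_{W,E}(v_I(\alpha))-\Pi_{W',E'}(v_{I'}(\alpha))$.

We claim that their signs determine which faces of $\mathcal H$ contain a response. A face of $\mathcal H(\alpha)$ is the relative interior of a polytope. Its vertices are the points $v_I(\alpha)$ whose sign vectors arise from that of the face by turning entries into zeros. A sign vector belongs to a face exactly if such points exist in the box and each of its nonzero entries occurs at one of them. So the second group determines the faces of $\mathcal H(\alpha)$ and their vertices. For each face it also determines whether the hard ceilings permit it, which face of $\mathcal H$ contains it, and which affine function $\Pi_{W,E}$ equals $\Pi$ on it.

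If a face of $\mathcal H(\alpha)$ contains a response, its affine function is maximal at a relative interior point and hence constant on the face. Thus a permitted face contains a response if and only if the value of its function at each of its vertices is at least every such vertex value of every permitted face. The third group decides this, and the claim follows.

We now use a standard result [1, Theorem 13.22]. For $P\ge2$ rational polynomials of degree at most two in $d$ variables, the sets of constant sign vector have $P^{O(d)}$ connected components in total. All realizable sign vectors, with a real algebraic point for each, can be computed in time $P^{O(d)}$ times a polynomial in the encoding length of the coefficients.

With $g=1$, these components form a subdivision into $(n+m)^{O(rm)}$ connected uniform pieces. With $g=\lceil n/\varepsilon\rceil$, we obtain every face of $\mathcal H$ that contains a response to some policy, together with such a policy. Evaluate $f^{\mathrm G}$ at one point of each of these faces, with error at most $\varepsilon b_{\max}$, and return the policy of the best face. The loss is at most $4\varepsilon\,\mathrm{OPT}$. Rescaling $\varepsilon$ gives the following theorem.

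**Theorem 5.** *The space of policies, and also the space of hard ceilings, has a subdivision into $(n+m)^{O(rm)}$ connected uniform pieces. A policy with algebraic entries and welfare at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in time $(N/\varepsilon)^{O(rm)}$.*

### 4.2 Regulation of All Items

Let $R=K$, take any price vector $p$, and impose the hard ceilings $\alpha=p$. A response $p'$ earns at least as much as $p$. Since $p'\le p$, every winner at $p$ still wins and pays no more. Thus $f^{\mathrm G}(p')\ge f^{\mathrm G}(p)$, and $\mathrm{OPT}=\sup_pf^{\mathrm G}(p)$. The government no longer needs to anticipate the producer.

It therefore suffices to evaluate $f^{\mathrm G}$ at one point in each of the $H^{O(m)}$ faces of $\mathcal H$. Each face contains a rational point of polynomial encoding length, namely the barycenter of at most $m+1$ of its vertices. So a nearly optimal point can also be found by binary search with an NP oracle.

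**Theorem 6.** *If $r=m$, hard ceilings of welfare at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in time $(N/\varepsilon)^{O(m)}$, and in time polynomial in $N$ and $1/\varepsilon$ with an NP oracle.*

## 5 Conclusion

On the algorithmic side, the exponent $rm$ in the subdivision of [9] has the right order whenever an item is unregulated and $m\ge7$. Uniform subdivisions cannot avoid it, and an algorithm of any kind with exponent $o(m^2)$ for $r=m-1$ would solve Clique with a sublinear exponent. We have not determined the best constant in the exponent. Our instances also use numbers of exponential magnitude, so the approximability for polynomially bounded data remains open.

On the economic side, the scope of a regulation matters more for its complexity than the number of ceilings. If all prices are capped, any profitable deviation of the producer from the ceilings also benefits the customers. If one price is left free, it is $\Sigma_2^p$-hard to improve appreciably on the worst-case guarantee of not intervening.
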